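# Exact model matching by memoryless switching: for invertible plants, a static integral sliding mode law exists if and only if $CB\neq0$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a switching law without memory can make a perturbed linear plant reproduce a reference model exactly. The plant is square and invertible, and the disturbance is matched, measurable and bounded. The loop starts on the ideal trajectory, whose input is assumed to differ from that of the linear controller by a bounded residual. Available designs of this kind require the Markov parameter $CB$ to be invertible. We prove that a bounded static law exists if and only if $CB\neq0$. Thus, given enough control amplitude, one output of relative degree one suffices, however large the other relative degrees are. The matched motion is robust to small initial and measurement errors on finite horizons. It is robust uniformly in time if the plant is minimum phase and the linear controller is stable. If $CB=0$, all memoryless laws of a given amplitude, including time-varying ones, obey a common positive lower bound on the worst-case error. The general construction is an existence proof and does not provide a reaching phase.

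## 1. Introduction

Model-reference control asks a feedback loop to behave like a prescribed system. A linear controller tuned from data does so only approximately, because of tuning errors and disturbances. Integral sliding mode control (ISMC) [1] removes such errors with a discontinuous input that acts from the initial instant.

Riva, Incremona, Formentin and Ferrara [2] showed that this needs no plant model. Their sliding variable reduces to the mismatch $\sigma=y_{\rm o}-y$ between the outputs of the reference model and of the plant, and their switching law is

$$u_1=\rho K\frac{\sigma}{\|\sigma\|},\qquad (CB)K>0.\tag{1}$$

The law (1) reads only the present value of $\sigma$. It requires $\operatorname{rank}(CB)=m$, where $m$ is the number of inputs and outputs. In the experiment of [2, Sec. 5.2], propeller dynamics violate this condition and the matching becomes approximate. This raises a question: *for which plants can some function of the present mismatch enforce the reference model exactly?*

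### 1.1 From memory in the controller to memory in the plant

The full rank of $CB$ is the standing assumption of static output feedback sliding mode design [3]. The usual remedies for its failure give the controller memory. Higher-order sliding mode controllers use output derivatives, supplied by exact differentiators [4], and have integral versions [5]. The suboptimal algorithm stores the last extremum of the output [6]. The controllers called static in [7,8] store delayed outputs. The recent design [8] uses delays and time-varying gains to obtain prescribed-time input-to-state stability.

Memoryless linear feedback with a time-varying gain is the subject of Brockett's stabilization problem [9]. There, Liouville's formula gives a familiar obstruction when $CB=0$ and $\operatorname{tr}A\ge0$. That problem supplies the controller with a clock and involves no disturbance.

We are not aware of an earlier characterization of exact matching by static laws. The idea developed here is that the plant can supply the missing memory. An output of relative degree one is operated as a clock inside an arbitrarily small interval, and the other outputs are stabilized by varying the speed of this clock.

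Several ingredients have precedents. Replacing time by a measured phase is standard for virtual constraints [10]. Emulating output injection through the input waveform underlies generalized hold functions [11]. Periodic switching functions were used by Drakunov for unknown control directions [12].

### 1.2 Main contributions of the paper

Under the assumptions of Section 2.3, which replace $\operatorname{rank}(CB)=m$ by invertibility of the transfer matrix, we prove the following.

1. If $CB\ne0$, a bounded static law of sufficient amplitude enforces $\sigma\equiv0$ for every admissible disturbance and every Krasovskii solution. No vector relative degree is required. Small initial and measurement errors cause small deviations on finite horizons, and for all time if the plant is minimum phase and the linear controller is stable (Theorem 5).
2. If $CB=0$, no bounded memoryless law achieves exact matching, whatever the trace of $A$, even if it knows the plant and depends on time (Theorem 6).

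For a plant with vector relative degree $(\nu_1,\dots,\nu_m)$, the condition $\max_i\nu_i=1$ of [2] is therefore replaced by the necessary and sufficient condition $\min_i\nu_i=1$.

### 1.3 Outline of the paper

Section 2 states the problem. Section 3 constructs the law and studies its stability, and Section 4 proves the converse. Section 5 discusses the information needed for the design and gives an explicit example. Section 6 concludes.

## 2. Problem Formulation

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, the $L^1$ norm is $\|\cdot\|_1$, and $\mathbb B$ is the closed unit ball. For a scalar function $\psi$, write $J\psi=(\psi,\psi',\dots,\psi^{(\nu-1)})$, with $\nu$ clear from the context. The Krasovskii regularization of a bounded map $F$ is

$$\mathcal K[F](\sigma)=\bigcap_{\gamma>0}\overline{\rm co}\,F(\sigma+\gamma\mathbb B).$$

It contains the Filippov regularization.

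We use the following standard facts [13, §7]. Suppose the input of a linear system ranges over a bounded set-valued function of the state, with closed graph and nonempty convex values. Then solutions exist and extend to all $t\geq 0$. On a bounded interval, the solutions starting in a compact set form a compact set for uniform convergence.

### 2.2 Nominal dynamics

The plant $(A,B,C)$ has $m$ inputs, $m$ outputs and transfer matrix $P(s)$. Let $y_{\rm o}$ be the response of the reference model to the reference $r$. As in [2], an *ideal action* is an input $u_0$ such that

$$\dot x_{\rm o}=Ax_{\rm o}+Bu_0,\qquad y_{\rm o}=Cx_{\rm o}.$$

A linear controller $\hat R_0=(\hat A_0,\hat B_0,\hat C_0,\hat D_0)$, possibly zero, is given. Let $\hat z_{\rm o}$ and $\hat u_{\rm o}$ be its state and output when it is driven by $r-y_{\rm o}$. The *residual disturbance* is $d_0=\hat u_{\rm o}-u_0$.

### 2.3 Perturbed dynamics and problem statement

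The actual plant is

$$\dot x=Ax+B(\hat u_0+u_1+d),\qquad y=Cx,$$

where $\hat u_0$ is the output of $\hat R_0$, with state $\hat z$, driven by $r-y$. The error $\chi=(x-x_{\rm o},\hat z-\hat z_{\rm o})$ satisfies

$$\dot\chi=A_e\chi+B_e(u_1+d+d_0),\qquad \sigma=y_{\rm o}-y=C_e\chi,\tag{2}$$

$$A_e=\begin{bmatrix}A-B\hat D_0C&B\hat C_0\\-\hat B_0C&\hat A_0\end{bmatrix},\qquad B_e=\begin{bmatrix}B\\0\end{bmatrix},\qquad C_e=\begin{bmatrix}-C&0\end{bmatrix}.$$

Here $C_eB_e=-CB$, and the transfer matrix of (2) is $-P(I+\hat R_0P)^{-1}$. We assume the following.

- **A1.** The disturbance $d$ is any measurable function with $\|d(t)\|\le\bar d$, where $\bar d>0$.
- **A2.** The plant is invertible: $\det P(s)\not\equiv0$.
- **A3.** An ideal action exists, and $\|d_0(t)\|\le\bar d_0$.

A *memoryless law* is a bounded Borel map $U(t,\sigma)$. It is *static* if it does not depend on $t$. A solution with measurement error $\tilde\sigma$ is a trajectory of (2) with

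$$u_1(t)\in\mathcal K[U(t,\cdot)]\big(\sigma(t)+\tilde\sigma(t)\big)\quad\text{a.e.}$$

> **Problem 1.** Find a memoryless law such that, for every disturbance allowed by A1, every solution with $\chi(0)=0$ and $\tilde\sigma=0$ satisfies $\chi\equiv0$. In particular, $y\equiv y_{\rm o}$ and $x\equiv x_{\rm o}$.

## 3. The Proposed Static ISMC

In this section $q=\operatorname{rank}(CB)\ge1$. The outputs are ordered so that the first $q$ rows of $CB$ are independent. We first build laws of a fixed amplitude that keep the error arbitrarily small, and then nest them around $\sigma=0$.

### 3.1 Triangular form of the error dynamics

The first lemma is a variant of the structure algorithm [14].

**Lemma 1.** *Under A2, there are integers $\nu_i\geq1$ and linear functions $\xi_{i,k}$ of $\chi$, for $1\le i\le m$ and $1\le k\le\nu_i$, such that*

$$\sigma_i=\xi_{i,1}+\sum_{j<i}a_{i,1,j}\,\xi_{j,\nu_j},\qquad 
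\dot\xi_{i,k}=\xi_{i,k+1}+\sum_{j<i}a_{i,k+1,j}\,\xi_{j,\nu_j}\quad(k<\nu_i).\tag{3}$$

*Writing $(\xi_{i,\nu_i})_{i\le m}=S\chi$, the matrix $\Gamma=SB_e$ is invertible. For $i\le q$, one has $\nu_i=1$ and $\sigma_i=\xi_{i,1}$. For $i>q$, one has $\nu_i\ge2$.*

*Proof.* Suppose the rows $S_1,\dots,S_{i-1}$ of $S$ have been found, with the $S_jB_e$ independent. Let $\tilde c_1$ be row $i$ of $C_e$, and proceed for $k=1,2,\dots$ as follows.

If $\tilde c_kB_e=\sum_{j<i}a_{i,k,j}S_jB_e$ for some coefficients, put

$$c_k=\tilde c_k-\sum_{j<i}a_{i,k,j}S_j,\qquad \tilde c_{k+1}=c_kA_e,$$

so that $c_kB_e=0$. Otherwise stop, with $\nu_i=k$, $S_i=c_k=\tilde c_k$ and $a_{i,k,j}=0$. If the procedure stops, the functions $\xi_{i,k}=c_k\chi$ have all the stated properties.

Let $R=(sI-A_e)^{-1}B_e$. Each step that does not stop gives

$$\tilde c_kR=\sum_{j<i}a_{i,k,j}S_jR+s^{-1}\tilde c_{k+1}R.$$

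Hence the first $i-1$ rows of $C_eR$ lie in the span of $S_1R,\dots,S_{i-1}R$ over the field of formal Laurent series in $1/s$. If the procedure never stopped, row $i$ would lie in the same span, contradicting A2. ∎

We call *the model* the system formed by (3) and

$$\dot\xi_{i,\nu_i}=v_i+\omega_i,\qquad i=1,\dots,m,\qquad\|\omega\|\le\epsilon,\tag{4}$$

with control $v$ and measurable disturbance $\omega$. Its $i$th chain is $\xi_i=(\xi_{i,1},\dots,\xi_{i,\nu_i})$.

The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Induction on $i$ and $k$ in (3) therefore gives

$$\xi(t)=0\quad\text{for almost every }t\text{ at which }\sigma(t)=0.\tag{5}$$

### 3.2 Stabilization by modulating a clock

Consider one chain of integrators, driven by a waveform indexed by a clock $\theta$. Advancing the clock shifts the nominal trajectory along its own derivative. This acts on the tracking error as an output injection, whose gain can be designed through the waveform.

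For $\nu\ge2$, let $\vartheta_j=j/(2\nu+1)$, $j=1,\dots,\nu$, and let $L_j$ be the Lagrange basis polynomials for these nodes. A *profile of order $\nu$* is a smooth $\psi:\mathbb R\to\mathbb R$ whose derivative is 1-periodic and equals $L_j$ near $\vartheta_j$, for each $j$. Given a smooth 1-periodic function $\ell$, set

$$f(\theta,\eta)=1+\tfrac12\sin\!\big(2\ell(\theta)\sin(\eta-\psi(\theta))\big)\in[\tfrac12,\tfrac32].$$

Consider the globally Lipschitz system

$$\frac{d\theta}{d\tau}=f(\theta,z_1),\qquad \frac{dz_k}{d\tau}=z_{k+1}\ \ (k<\nu),\qquad\frac{dz_\nu}{d\tau}=\psi^{(\nu)}(\theta).\tag{6}$$

An *$\alpha$-solution* is a continuous function that satisfies the integral form of (6), up to an error of norm at most $\alpha$, on every interval of length at most one.

**Lemma 2.** *For every profile there are a function $\ell$, vanishing near the integers, and a constant $c\ge1$ with the following property. Let $e=z-J\psi(\theta)$. Every $\alpha$-solution with $\alpha\le1/c$ and $\|e(0)\|\le1/c$ satisfies*

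$$\|e(\tau)\|\le c\big(\exp(-\tau/c)\|e(0)\|+\alpha\big).$$

*Proof.* Let $A_\nu$ be the $\nu\times\nu$ upper shift matrix. Exact solutions satisfy $de/d\tau=A_\nu e+(1-f)J\psi'(\theta)$. With $\theta$ as the independent variable, this is a periodic equation with equilibrium $e=0$. Its linearization is

$$\frac{de}{d\theta}=A_\nu e-\ell(\theta)\,e_1\,J\psi'(\theta).\tag{7}$$

On $[0,1]$, let $\ell$ consist of narrow nonnegative bumps of mass $\Lambda$ at the nodes. Identify $e$ with the polynomial $E$ of degree less than $\nu$ such that $JE(\theta)=e$. By (7), the polynomial $E$ is unchanged between bumps, and on bump $j$ it changes at the rate $-\ell(\theta)E(\theta)L_j$. As the width tends to zero, the effect of that bump tends to

$$E\longmapsto E-(1-\exp(-\Lambda))\,E(\vartheta_j)L_j.$$

As $\Lambda\to\infty$, the composition of these maps tends to $E\mapsto E-\sum_jE(\vartheta_j)L_j=0$. We can therefore fix $\ell$ so that the monodromy matrix of (7) has norm less than one.

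It follows that $e=0$ is locally exponentially stable, uniformly in $\theta(0)$. Choose a time $T_0$ over which small errors of exact solutions are halved. By Gronwall's inequality, an $\alpha$-solution stays within $O(\alpha)$ of the exact solution with the same initial value for a time $T_0$. Hence $\|e(\tau+T_0)\|\le\frac12\|e(\tau)\|+O(\alpha)$, and iteration proves the claim. ∎

### 3.3 Approximate matching with a fixed amplitude

Fix $N$ and $\epsilon$. A Borel map $F:\mathbb R^m\to N\mathbb B$ is a *$b$-trap* if there are a compact neighborhood $\mathcal N$ of $\xi=0$ and times $0<T_1<T_2$ with the following property. Every solution of the model with $v\in\mathcal K[F](\sigma)$ and $\xi(0)\in\mathcal N$ lies in the interior of $\mathcal N$ at some $t\in[T_1,T_2]$, and satisfies $\|\xi\|<b$ on $[0,t]$. By iteration, the bound then holds for all time.

**Proposition 3.** *There are $N\geq1$ and $\epsilon\in(0,\frac12]$, depending only on the model, such that a $b$-trap exists for every $b>0$.*

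The clock will be $\sigma_q$. It must have a very small range, since it enters the other chains through (3). Yet its input must dominate a disturbance of fixed size. We reconcile these requirements by locking $\sigma_q$ most of the time and releasing it only while the next output crosses thin stripes. That output sweeps up and down, and the remaining chains run on successively slower time scales.

*Proof.* If $q=m$, take $F_i=-\operatorname{sign}\sigma_i$ and a small cube $\mathcal N$. Assume now $q<m$, and put $p=q+1$ and $\nu=\nu_p$.

**Profiles.** Let $Q(\tau)=\tau^\nu+(1-\tau)^\nu$. Then $Q^{(\nu)}$ is constant, $Q<1$ on $(0,1)$, and

$$Q(0)=Q(1)=1,\qquad Q'(1)=-Q'(0)=\nu.$$

Choose a profile $\psi_p$ of order $\nu$ with $\psi_p'>0$ and

$$\psi_p(\theta)=Q(1+\theta),\qquad\psi_p'(\tfrac12+\theta)=-Q'(\theta)\qquad\text{for }\theta\text{ near }0.\tag{8}$$

This is possible because the prescribed germs of $\psi_p'$ are positive and lie at distinct points modulo one. For $i>p$, choose a 1-periodic profile $\psi_i$ of order $\nu_i$ that vanishes near the integers. Lemma 2 supplies functions $f_i$, for $i\geq p$, and a common constant $c$.

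**Parameters.** First choose tolerances

$$1\gg\delta_m\gg\dots\gg\delta_p\gg\delta_q:=\epsilon,$$

independently of $b$. Then, given $b$, choose scales

$$1\gg h_m\gg\dots\gg h_p=:h\gg h_q=:\mu\gg\lambda,$$

with $1/h_i$ an integer for $i\ge p$. Each parameter is taken sufficiently small after the preceding ones are fixed.

Constants in $O(\cdot)$ depend only on the model and on the $\psi_i,f_i$. Constants in $O_*(\cdot)$ may depend on every parameter except $\lambda$. A term $o(1)$ can be made as small as desired, in particular smaller than $\epsilon$, by the choice of scales.

**The law.** Define

$$\eta=\eta_p=\xi_{p,1}/h^\nu,\qquad\eta_i=\sigma_i/h_i^{\nu_i}\ \ (i>p),\qquad D=\psi_p(1/h+\tfrac12).$$

By (3), $\xi_{p,1}=\sigma_p-\sum_{j\le q}a_{p,1,j}\sigma_j$, so $\eta$ is a function of $\sigma$. For $i<q$, let $F_i=-\operatorname{sign}\sigma_i$ everywhere. The other components are defined on five regions. In the following three, $F_i=0$ for $i>p$.

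| Region | Definition | $F_q$ | $F_p$ |
|---|---|---|---|
| Launch | $\eta<1,\ \sigma_q<2\lambda$ | $-\operatorname{sign}\sigma_q$ | $\nu!$ |
| Lower turn | $\eta<1,\ \sigma_q\ge2\lambda$ | $-\operatorname{sign}(\sigma_q-4\lambda)$ | $Q^{(\nu)}$ |
| Upper turn | $\eta>D$ | $-\operatorname{sign}(\sigma_q-2\mu)$ | $-Q^{(\nu)}$ |

The *rising lane* is the region $1\le\eta\le D$, $\sigma_q<3\mu/2$. There, for $i\ge p$, put

$$\phi=\sigma_q/\mu,\qquad\theta_i=\phi/h_i,\qquad g_i=\prod_{j=i}^mf_j(\theta_j,\eta_j),\qquad g_{m+1}=1,$$

and define

$$F_i=g_{i+1}^{\nu_i}\,\psi_i^{(\nu_i)}(\theta_i)\quad(i\ge p),\qquad 
F_q=\begin{cases}g_p,&\eta/\lambda\in\mathbb Z+[0,\mu],\\ \sin(\sigma_q/\lambda^2),&\text{otherwise.}\end{cases}\tag{9}$$

The *falling lane* is the region $1\le\eta\le D$, $\sigma_q\ge3\mu/2$. There, use the same formulas with $\sigma_q-2\mu$ in place of $\sigma_q$ and $D+1-\eta$ in place of $\eta$, and reverse the sign of $F_p$.

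Since $2^{-m}\le g_i\le(3/2)^m$, the map $F$ has a bound $N$ that is independent of the scales.

**The neighborhood.** For $i\ge p$, let

$$z_{i,k}=\frac{\xi_{i,k}}{h_i^{\nu_i-k+1}\,g_{i+1}^{k-1}},\tag{10}$$

with all $g_i$ taken to be one outside the lanes. Let $\mathcal N$ be the union of three boxes $\mathcal N_0,\mathcal N_-,\mathcal N_+$, each given by

$$|\sigma_i|\le\lambda\ (i<q),\qquad|\sigma_q-\sigma^*|\le\lambda,\qquad\|z_p-z^*\|\le\delta_p,\qquad\|z_i\|\le\delta_i\ (i>p).$$

Their centers $(\sigma^*,z^*)$ are, respectively,

$$(0,0),\qquad\big(4\lambda,\,JQ(\tfrac12)\big),\qquad\big(2\mu,\,J(D+1-Q)(\tfrac12)\big).$$

The boxes lie in the three regions of the table. We follow a solution starting in $\mathcal N_0\cup\mathcal N_-$. Throughout, the relays keep $|\sigma_i|\le\lambda$ for $i<q$.

**Step 1: entering the lane.** While $\eta<1$, the relay keeps $|\sigma_q-\sigma^*|\le\lambda$, so $F_p$ is constant. In the time $t/h$, the vector $z_p$ obeys a chain of integrators with this input and perturbations $O(\epsilon)$. It therefore follows, within $O(\delta_p)$, either the jet of $\tau^\nu$ from $\tau=0$ or the jet of $Q$ from $\tau=\frac12$.

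Both functions first reach the value one at $\tau=1$, with positive slope and with jet $JQ(1)=J\psi_p(0)$. Hence $\eta$ reaches one at a time $t_1=O(h)$, with $\dot\eta(t_1)>0$ and $z_p(t_1)=J\psi_p(0)+O(\delta_p)$.

Meanwhile the $z_i$ with $i>p$ change by $o(1)$. At $t_1$, all $\theta_i$ are $o(1)$, so all $g_i$ equal one. With $e_i=z_i-J\psi_i(\theta_i)$, we obtain

$$\|e_i(t_1)\|\le c_0\delta_i\qquad(i\ge p),\qquad c_0=O(1).$$

Let $[t_1,t_2]$ be the maximal interval on which $1\le\eta\le D$ and $\|e_i\|\le2cc_0\delta_i$ for all $i\ge p$, the $e_i$ being computed by the formulas of the rising lane. On this interval $\eta-\psi_p(\theta_p)=O(\delta_p)$, which gives $-h\le\phi\le1+h$. The solution thus remains in the rising lane. From (10), $D=O(1/h)$ and $\nu\geq2$, we have

$$\|\xi_i\|=O(h_i)\quad(i\ge q),\qquad\|\dot\xi\|=O(1).\tag{11}$$

Moreover,

$$h\dot\eta=g_{p+1}\big(\psi_p'(\theta_p)+O(\delta_p)\big)+o(1)\tag{12}$$

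lies between two positive constants. So $\eta$ increases strictly, $t_2$ is finite, and no time is spent on the boundaries of the stripes in (9).

**Step 2: the clock.** By (3) and (11), $\dot\eta$ and $g_p$ are Lipschitz in time, with constants independent of $\lambda$. Consider an interval $I$ on which $\eta/\lambda$ passes from one integer to the next. By (12), its length $|I|$ is $O_*(\lambda)$, and the time spent in the stripe is $\mu|I|+O_*(\lambda^2)$.

Outside the stripe, $\dot\sigma_q=\sin(\sigma_q/\lambda^2)+\omega_q$. Since $\epsilon<1$, the variable $\sigma_q$ cannot cross a minimum of the sine upward or a maximum downward. Its net displacement there is at most $2\pi\lambda^2$.

The increment of $\sigma_q$ over $I$ therefore differs from $\mu\int_Ig_p$ by at most $\epsilon\mu|I|+O_*(\lambda^2)$. There are at most $D/\lambda$ such intervals, and an incomplete one contributes $O_*(\lambda)$. Summing and dividing by $\mu$ gives

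$$\Big|\phi(t)-\phi(t')-\int_{t'}^tg_p\Big|\le\epsilon(t-t')+O_*(\lambda),\qquad t_1\le t'\le t\le t_2.\tag{13}$$

**Step 3: the chains.** Fix $i\ge p$ and use the time $\tau=h_i^{-1}\int_{t_1}^tg_{i+1}$. We claim that $(\theta_i,z_i)$ is an $O(\delta_{i-1})$-solution of (6) for the profile $\psi_i$.

A window of $\tau$-length at most one lasts $O(h_i)$. By (11) and (13), $\sigma$ and $\phi$ vary by $O(h_i)$ on it. As a function of $(\phi,\sigma)$, the factor $g_{i+1}$ has a Lipschitz constant that involves only the larger scales. It therefore varies by $o(1)$ on the window.

Since the $z_{i,k}$ with $k\ge2$ are $O(1)$, we may freeze $g_{i+1}$ in (10) at the cost of an error $o(1)$. After normalization, the coupling terms of (3) are $O(h_{i-1}/h_i^{\nu_i})=o(1)$. Equations (3), (4) and (9) then give the $z$-equations of (6) in integral form, with error $O(\epsilon)$.

The same bound on the couplings gives $\eta_j=z_{j,1}+o(1)$, and hence $f_j=1+O(\delta_j)$, for every $j\ge p$. By (13), the increment of $\theta_i$ over the window is

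$$\int f_p\cdots f_i\,d\tau+O(\epsilon)=\int f_i(\theta_i,z_{i,1})\,d\tau+O(\delta_{i-1}).$$

This proves the claim. Lemma 2 now yields

$$\|e_i\|\le cc_0\delta_i\exp(-\tau/c)+O(\delta_{i-1})<2cc_0\delta_i.$$

The interval can thus end only with $\eta(t_2)=D$. By (12), $t_2-t_1$ lies between two positive constants. The exponential term is then $o(1)$ at $t_2$, so

$$\|e_i(t_2)\|=O(\delta_{i-1})\qquad(i\geq p).\tag{14}$$

**Step 4: turning.** From (14) and $\eta(t_2)=D$, we get $\theta_p(t_2)=1/h+\frac12+O(\epsilon)$. By (8),

$$z_p(t_2)=J(D+1-Q)(0)+O(\epsilon).$$

Also $\phi(t_2)=1+O(h)$, so for $i>p$ the phase $\theta_i$ is within $o(1)$ of the integer $1/h_i$. Hence $g_i=1$ and $z_i=e_i$ at $t_2$, for all $i>p$.

The solution now enters the upper turn. It stays there for a time $h/2$, with $z_p$ following the jet of $D+1-Q$ within $O(\epsilon)$. The $z_i$ with $i>p$ change by $o(1)$. Within a time $O(\mu)$, the relays bring $\sigma_q$ to $2\mu$ and the $\sigma_i$ with $i<q$ to zero. Since $\delta_{i-1}\ll\delta_i$, the state at $t_2+h/2$ is interior to $\mathcal N_+$.

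A solution starting in $\mathcal N_+$ is treated by the reflection that defines the falling lane. The estimates are unchanged, because only the size of the coupling terms was used. This solution reaches $\eta=1$ with $\sigma_q=3\mu+O(\mu h)$ and enters the lower turn, where the relay lowers $\sigma_q$ to $4\lambda$. It arrives in the interior of $\mathcal N_-$.

In both cases the duration lies between two positive constants, and $\|\xi\|=O(h_m)<b$ throughout. ∎

### 3.4 Sliding mode generation and closed-loop stability

We next show that a trap can be altered arbitrarily near $\sigma=0$. This needs proof, since a small output does not imply a small state. For $a\ge0$, set

$$\mathcal F_a(\sigma)=\begin{cases}N\mathbb B,&\|\sigma\|\le2a,\\ \overline{\rm co}\,\mathcal K[F](\sigma+a\mathbb B),&\|\sigma\|>2a.\end{cases}$$

**Lemma 4.** *Let $F$ be a $b$-trap. For all sufficiently small $a>0$, every solution of the model with $v\in\mathcal F_a(\sigma)$ and $\|\xi(0)\|\le a$ satisfies $\|\xi(t)\|<b$ for all $t\ge0$.*

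*Proof.* First let $a=0$ and $\xi(0)\in\mathcal N$. On an open interval where $\xi\ne0$, (5) gives $\sigma\ne0$ almost everywhere, so $v\in\mathcal K[F](\sigma)$ there. For any $t$, follow the solution from its last zero in $[0,t]$, or from time zero if there is none. The trap property gives $\|\xi(t)\|<b$.

The solution also visits the interior of $\mathcal N$ during $[T_1,T_1+T_2]$. This is clear if it vanishes in that interval. Otherwise, apply the trap property from its last zero in $[0,T_1]$, or from time zero.

On $[0,T_1+T_2]$, both conclusions are open conditions for uniform convergence. The graphs of $\mathcal F_a$ are closed and decrease to that of $\mathcal F_0$ as $a\downarrow0$. Hence the compact sets of solutions starting in $\mathcal N$ decrease to the set for $a=0$. Both conclusions therefore hold for small $a$, and they can be iterated. Finally, $a\mathbb B\subset\mathcal N$ for small $a$. ∎

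Take $N,\epsilon$ from Proposition 3 and put $a_0=1$. For $j=1,2,\dots$, choose successively:

- $b_j\le1/j$ such that $\|\xi\|\le b_j$ implies $\|\sigma\|\le a_{j-1}/2$;
- a $b_j$-trap $F^{[j]}$;
- $a_j<a_{j-1}/2$ for which Lemma 4 applies to $F^{[j]}$.

Define $\kappa(\sigma)=F^{[j]}(\sigma)$ for $a_j\le\|\sigma\|<a_{j-1}$, and $\kappa=0$ elsewhere. The proposed law is

$$u_1=\rho K\kappa(\sigma/\rho).\tag{15}$$

**Theorem 5.** *Assume A1–A3 and $CB\ne0$, and let*

$$\|\Gamma K-I\|\le\frac{\epsilon}{3N},\qquad\rho\ge\frac{3\|\Gamma\|}{\epsilon}(\bar d+\bar d_0).\tag{16}$$

*Then the following hold.*

1. *The static law (15) solves Problem 1.*
2. *For every finite $T$ and every $\Delta>0$ there is $\gamma>0$, independent of $d$, such that all solutions with $\|\chi(0)\|\le\gamma$ and $\sup\|\tilde\sigma\|\le\gamma$ satisfy $\|\chi(t)\|<\Delta$ on $[0,T)$.*
3. *If the invariant zeros of the plant and the eigenvalues of $\hat A_0$ have negative real parts, statement 2 also holds for $T=\infty$.*

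*Proof.* We first bound $\chi$ in terms of $\xi$. Let $\Pi=I-B_e\Gamma^{-1}S$ and $\zeta=\Pi\chi$. Since $\Pi B_e=0$, for any matrix $G$ we have

$$\dot\zeta=(\Pi A_e+GC_e)\big(\zeta+B_e\Gamma^{-1}S\chi\big)-G\sigma.$$

Both $S\chi$ and $\sigma$ are linear functions of $\xi$. Taking $G=0$ gives, for finite $T$, a constant $c_T\geq1$ with

$$\|\chi(t)\|\le c_T\Big(\|\chi(0)\|+\sup_{[0,t]}\|\xi\|\Big),\qquad t<T.\tag{17}$$

Under the hypothesis of statement 3, the pair $(\Pi A_e,C_e)$ is detectable. Indeed, suppose $\Pi A_e\chi=s\chi$ and $C_e\chi=0$, with $\chi=(\chi_1,\chi_2)\ne0$. Then $(sI-A_e)\chi\in\operatorname{im}B_e$, so $(sI-\hat A_0)\chi_2=0$. Either $s$ is an eigenvalue of $\hat A_0$, or $\chi_2=0$ and $s$ is an invariant zero of the plant; compare [2, Sec. 3.2]. Choosing $G$ to make $\Pi A_e+GC_e$ Hurwitz gives (17) for $T=\infty$.

By scaling all signals, we may assume $\rho=1$. Write $u_1=Kv$, with $v\in\mathcal K[\kappa](\sigma+\tilde\sigma)$. Then $\xi$ obeys the model equations with

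$$\omega=(\Gamma K-I)v+\Gamma(d+d_0)+SA_e\chi.$$

Reduce $\Delta$ so that $\|SA_e\|\Delta\le\epsilon/3$. By (16), $\|\omega\|\le\epsilon$ as long as $\|\chi\|\le\Delta$.

Choose $j$ with $c_Tb_j<\Delta/2$. Then choose $\gamma\le a_j$ so that $c_T\gamma<\Delta/2$ and so that $\|\chi(0)\|\le\gamma$ implies $\|\xi(0)\|\le a_j$. If $\|\xi\|\le b_j$ and $\|\sigma\|>2a_j$, then

$$a_j<\|\sigma+\tilde\sigma\|<a_{j-1},$$

so $\kappa=F^{[j]}$ near the measured value. Thus $v\in\mathcal F_{a_j}(\sigma)$, for the trap $F^{[j]}$, whenever $\|\xi\|\le b_j$.

Suppose there is a first time $t<T$ at which $\|\chi\|=\Delta$ or $\|\xi\|=b_j$. Lemma 4 gives $\|\xi\|<b_j$ on $[0,t]$, and (17) then gives $\|\chi(t)\|<\Delta$. This contradiction proves statements 2 and 3. Statement 1 follows from statement 2, since $T$ and $\Delta$ are arbitrary. ∎

**Remark (Equivalent control and sampling).** Solutions exist by Section 2.1, and $B$ has full column rank by A2. Hence $u_1=-d-d_0$ almost everywhere on the matched motion, as in [2]. Also, $\dot\sigma$ is bounded while $\|\chi\|\le\Delta$, so fast sampling and short delays in the switching element are small measurement errors. The ideal motion is therefore the limit of sampled implementations on every finite horizon. ▽

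## 4. The Obstruction for $CB=0$

If $CB=0$, output feedback does not affect the divergence of the closed loop, whereas the disturbance enlarges reachable sets. The difficulty is to obtain growth from an arbitrarily small initial set, at a rate independent of the law. We do so by comparing the reachable set with its translates, a device familiar from isoperimetric inequalities on groups [15].

**Theorem 6.** *Assume A1–A3 and $CB=0$. For all $T>0$ and $\bar u>0$ there is $c_*>0$ with the following property. Every memoryless law bounded by $\bar u$ admits a disturbance allowed by A1 and a Filippov solution, with $\chi(0)=0$ and $\tilde\sigma=0$, such that $\|\sigma(T)\|\ge c_*$.*

*Proof.* Absorb $d_0(t)$ into $U$, increasing $\bar u$ by $\bar d_0$. Restrict (2) to its controllable subspace, of dimension $n$, on which $C_e\ne0$ by A2. Assume first that $U$ is smooth in $\sigma$, with derivatives bounded uniformly in $t$.

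With $\zeta=\exp(-tA_e)\chi$ and $G(t)=\exp(-tA_e)B_e$, the system becomes

$$\dot\zeta=G(t)\big(U(t,C_e\exp(tA_e)\zeta)+d\big).$$

The field $GU$ has divergence $\operatorname{tr}(\partial_\sigma U\,C_eB_e)=0$.

Fix $\gamma\in(0,1]$. Let $R_t$ be the set reachable at time $t$ from $\gamma\mathbb B$, and let $V(t)$ be its volume. The constants $c,c',c''$ and those in $O(\cdot)$ below are independent of $U$ and $\gamma$.

**Step 1: a transport inequality.** Let $W(t,\zeta)$ be the least initial norm among trajectories that reach $\zeta$ at time $t$, so that $R_t=\{W(t,\cdot)\le\gamma\}$. By Gronwall's inequality and the bound on the velocity, $W$ is Lipschitz on $[0,T]\times\mathbb R^n$ and has bounded sublevel sets. It is nonincreasing along trajectories.

Let $\varphi=\beta(W)$, where $\beta$ is smooth, nonincreasing and zero for large arguments. Differentiating $\varphi$ along trajectories with constant $d$, and minimizing over $d$, gives

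$$H:=\partial_t\varphi+\nabla\varphi\cdot GU\ \ge\ \bar d\,\|G^\top\nabla\varphi\|\quad\text{a.e.}$$

Here we use Rademacher's theorem and the fact that almost every $t$ is a Lebesgue point of $U(\cdot,\sigma)$ for all $\sigma$. It follows that $|\partial_t\varphi|\le(1+\bar u/\bar d)H$.

Write $\varphi_t=\varphi(t,\cdot)$. Since $GU$ is divergence free, the integral of $H$ over $[t,t+h]\times\mathbb R^n$ equals $\Theta:=\int\varphi_{t+h}-\int\varphi_t$. Hence, for $t+h\le T$,

$$\sup_{s\in[t,t+h]}\|\varphi_s-\varphi_t\|_1\le\Big(1+\frac{\bar u}{\bar d}\Big)\Theta,\qquad\int_t^{t+h}\|G(s)^\top\nabla\varphi_s\|_1\,ds\le\frac{\Theta}{\bar d}.\tag{18}$$

**Step 2: translations.** By averaging, there is $s_1\in[t,t+h/n]$ such that the times $s_j=s_1+(j-1)h/n$ satisfy

$$\sum_{j=1}^n\|G(s_j)^\top\nabla\varphi_{s_j}\|_1\le\frac{n\Theta}{h\bar d}.$$

The function $\Omega(v)=\|\varphi_t(\cdot+v)-\varphi_t\|_1$ is subadditive. For $\|w_j\|\le h$, (18) gives

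$$\Omega(G(s_j)w_j)\le2\|\varphi_{s_j}-\varphi_t\|_1+h\|G(s_j)^\top\nabla\varphi_{s_j}\|_1=O(\Theta).$$

For $0\le k<n$, the matrices $(n/h)^k(\exp(-hA_e/n)-I)^kB_e$ tend to $(-A_e)^kB_e$ as $h\to0$. By controllability, for small $h$ every vector $v$ can be written as $\sum_jG(s_j)w_j$ with $\|w_j\|=O(h^{1-n}\|v\|)$. Thus $\Omega(v)\le c\Theta$ whenever $\|v\|\le h^n/c$ and $h\le\min(1/c,T-t)$.

Let $\beta$ decrease to the indicator of $(-\infty,\gamma]$. For the same $v$ and $h$, we obtain

$$\operatorname{vol}\big((R_t+v)\,\triangle\,R_t\big)\le c\,\big(V(t+h)-V(t)\big).\tag{19}$$

In particular, $V$ is nondecreasing.

**Step 3: growth of the volume.** We have $\int\operatorname{vol}((R_t+v)\cap R_t)\,dv=V(t)^2$. So a ball of volume $2V(t)$ contains a vector $v$ for which the left side of (19) is at least $V(t)$. Consequently,

$$V(t+h)\ge(1+1/c)V(t)\qquad\text{for }h=c'V(t)^{1/n^2},$$

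provided $h\le\min(1/c,T-t)$.

Iterate this step from $t=0$. The volumes grow geometrically and do not exceed $V(T)$. Hence the steps already taken, together with the next one, have total length at most $c''V(T)^{1/n^2}$. If this number were at most $\min(1/c,T)$, the iteration would never end, and $V(0)>0$ would force $V(T)=\infty$. Therefore $V(T)$ has a positive lower bound independent of $U$ and $\gamma$.

The set $R_T$ lies in a ball that is also independent of $U$ and $\gamma$. Since $C_e\neq0$, the part of this ball where $\|C_e\exp(TA_e)\zeta\|<c_*$ has volume tending to zero with $c_*$. For a fixed small $c_*$, some trajectory from $\gamma\mathbb B$ thus has $\|\sigma(T)\|\ge c_*$.

**Step 4: discontinuous laws.** Mollify $U$ in $\sigma$ at radius $1/k$ and take $\gamma=1/k$. Along a subsequence, the trajectories just found converge uniformly, and their inputs and disturbances converge weakly in $L^2$. A mollified value lies in the closed convex hull of the nearby values of $U$, even after any null set is removed. By Mazur's lemma, the limit is a Filippov solution for a disturbance allowed by A1. It starts at zero and has $\|\sigma(T)\|\ge c_*$. ∎

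Theorems 5 and 6 together answer the question of the Introduction.

**Corollary 7.** *Under A1–A3, the following are equivalent: (i) $CB\ne0$; (ii) a static law solves Problem 1; (iii) a memoryless law, possibly time-varying, solves Problem 1.*

**Remark (Smooth disturbances).** Unlike A1, the corresponding assumption in [2] includes some smoothness of $d$. In Theorem 6, approximate $d$ in $L^1$ by a smooth function with the same bound, and keep the signal $u_1$. The result is a solution with arbitrarily small measurement error and $\|\sigma(T)\|\ge c_*/2$. So when $CB=0$, no memoryless law has property 2 of Theorem 5, even for smooth disturbances. ▽

## 5. Design Practices and an Example

### 5.1 Information required by the design

The map $\kappa$ and the constants $N,\epsilon$ depend only on the integers $\nu_i$ and the coefficients in (3).

Suppose the plant has a vector relative degree, meaning that $\operatorname{diag}(s^{\nu_i})P(s)$ has an invertible limit as $s\to\infty$. Since $I+\hat R_0P\to I$, the procedure of Lemma 1 returns these $\nu_i$ and zero coupling coefficients, and $-\Gamma$ is that limit. One map $\kappa$ then serves all plants with a given vector relative degree satisfying $\min_i\nu_i=1$, whatever their order and zeros.

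By (16), the remaining information is an estimate of $\Gamma^{-1}$ of fixed relative accuracy and a bound on $\|\Gamma\|(\bar d+\bar d_0)$. These play the roles of $K$ and $\rho$ in [2, Sec. 4.2]. The accuracy and amplitude that our proof requires are very conservative.

### 5.2 An example with two relays

In the smallest singular case, an explicit law is available and it also has a reaching phase. Consider

$$\dot\sigma_1=v_1+\omega_1,\qquad\ddot\sigma_2=v_2+\omega_2,$$

with only $\sigma_1$ and $\sigma_2$ measured. Put $\varsigma=\sigma_2-\sigma_1|\sigma_1|$ and

$$v_1=\operatorname{sign}\varsigma,\qquad v_2=-\operatorname{sign}\sigma_2-\operatorname{sign}\varsigma.\tag{20}$$

**Proposition 8.** *There is $\epsilon>0$ such that, for $\|\omega\|\le\epsilon$, every solution under (20) reaches $\sigma_1=\sigma_2=\dot\sigma_2=0$ in finite time and stays there.*

*Proof.* The function $V=\frac12\dot\sigma_2^2+|\sigma_2|+|\varsigma|$ is positive definite and proper. For $\omega=0$, one has $\dot V=-2|\sigma_1|\dot\sigma_1^2$ almost everywhere.

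If $V$ is constant on an interval, so is $\sigma_1$. Then $v_1=0$, which forces $\varsigma=0$, so $\sigma_2$ is constant. Hence $v_2=0$, which forces $\sigma_2=0$ and $V=0$.

By compactness of the solution sets, there are therefore $\epsilon>0$ and $\alpha\in(0,1)$ such that $V(0)\le1$ and $\|\omega\|\le\epsilon$ imply $V(1)\le\alpha^2$.

We conclude by the homogeneity argument of [16]. For every $k>0$, the inclusion is invariant under $(t,\sigma_1,\sigma_2)\mapsto(kt,k\sigma_1,k^2\sigma_2)$, which multiplies $V$ by $k^2$. Iterating the contraction gives $V(k/(1-\alpha))=0$ whenever $k^2\ge V(0)$. Thus $V(t)=0$ for all $t\ge\sqrt{V(0)}/(1-\alpha)$. ∎

By Theorem 6, no bounded memoryless law can hold the perturbed double integrator at zero on its own. It becomes possible once an unrelated perturbed integrator is controlled alongside it.

## 6. Conclusions

For square invertible plants with bounded matched and residual disturbances, a static switching law can enforce the reference model exactly if and only if $CB\ne0$. Sufficiency rests on using one output as a clock (Lemma 2 and Proposition 3) and on nesting approximate laws of a common amplitude (Lemma 4 and Theorem 5). Necessity rests on a volume estimate that is uniform over all memoryless laws of a given amplitude (Theorem 6).

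Two questions remain open. We have not determined the least amplitude needed for a given singular $CB$. Also, the general law is shown to maintain the matched motion, but not to attract trajectories to it. Proposition 8 gives attraction for integrator chains of lengths one and two, and we do not know whether it is possible for longer chains.

## References

[1] V. Utkin and J. Shi. Integral sliding mode in systems operating under uncertainty conditions. *Proc. 35th IEEE CDC*, 1996.

[2] G. Riva, G. P. Incremona, S. Formentin and A. Ferrara. Robust data-driven model-reference control of linear perturbed systems via sliding mode generation. arXiv:2602.05442, 2026.

[3] C. Edwards and S. K. Spurgeon. *Sliding Mode Control: Theory and Applications*. Taylor & Francis, 1998.

[4] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control*, 76, 2003.

[5] A. Levant and L. Alelishvili. Integral high-order sliding modes. *IEEE Trans. Automat. Control*, 52, 2007.

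[6] G. Bartolini, A. Ferrara and E. Usai. Output tracking control of uncertain nonlinear second-order systems. *Automatica*, 33, 1997.

[7] J. Xu, E. Fridman, L. Fridman and Y. Niu. Static sliding mode control of systems with arbitrary relative degree by using artificial delay. *IEEE Trans. Automat. Control*, 65, 2020.

[8] K.-K. Zhang and E. Fridman. Using artificial delays for prescribed/fixed-time static output feedback control of linear systems. arXiv:2610.33878, 2026.

[9] R. W. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[10] E. R. Westervelt, J. W. Grizzle, C. Chevallereau, J. H. Choi and B. Morris. *Feedback Control of Dynamic Bipedal Robot Locomotion*. CRC Press, 2007.

[11] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automat. Control*, 32, 1987.

[12] S. V. Drakunov. Sliding mode control of the systems with uncertain direction of control vector. *Proc. 32nd IEEE CDC*, 1993.

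[13] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[14] L. M. Silverman. Inversion of multivariable linear systems. *IEEE Trans. Automat. Control*, 14, 1969.

[15] T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana*, 9, 1993.

[16] A. Levant. Homogeneity approach to high-order sliding mode design. *Automatica*, 41, 2005.
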